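# Computing Fixed Points in Uniformly Convex and Uniformly Smooth Spaces Is as Hard as in Arbitrary Finite-Dimensional Normed Spaces

Claude

*Autonomous unpublished manuscript*

We first reduce the problem of finding an $\varepsilon$-fixed point of a nonexpansive mapping in an arbitrary $d$-dimensional normed space, with a loss polynomial in $d$ and $\log(1/\varepsilon)$, to the same problem in almost Euclidean spaces that are uniformly smooth of power type $p$ and uniformly convex of power type $q$. This holds for all $1<p\le 2\le q<\infty$ except $p=q=2$. We deduce that there is an explicit renorming of $\ell_2$, uniformly convex of power type $2$ and uniformly smooth of every power type $p<2$, in which a polynomial-time fixed point algorithm would solve simple stochastic games in polynomial time. Then we prove that, for $p=q=2$, no reduction by a linear scheme of polynomial size exists. No unconditional lower bound on running time is claimed.

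## 1. Introduction

Let $E$ be a real Banach space and let $K\subset E$ be closed and convex. A mapping $T:K\to K$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in K$. Its fixed point set is denoted by $F(T)$, and $x$ is an *$\varepsilon$-fixed point* if $\|x-Tx\|\le\varepsilon$. Each evaluation of $T$ shows that

$$F(T)\subset\{z:\|z-Tx\|\le\|z-x\|\}.\tag{1}$$

In a Hilbert space the right side is a half-space. In other spaces it need not be convex.

Wang et al. [2] treated equilibrium problems together with nonexpansive mappings in Hilbert spaces. To reach uniformly convex and uniformly smooth spaces, Chen, Song, and Wang [1], following Takahashi and Zembayashi [3], used Alber's functional $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$ [4], where $J$ is the duality mapping. They considered quasi-$\phi$-nonexpansive mappings, which satisfy

$$F(T)\subset\{z:\phi(z,Tx)\le\phi(z,x)\}.\tag{2}$$

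The right side is again a half-space, so projection and cutting-plane methods apply. The price is a change in the class of mappings. This leaves a basic question: do uniform convexity and uniform smoothness allow the nonexpansive mappings themselves to be handled as efficiently as in a Hilbert space?

We measure efficiency by the dependence on the dimension $d$ and on $\log(1/\varepsilon)$. In Euclidean spaces, the ellipsoid method gives polynomial time [5]. Polynomially many evaluations suffice for contractions of the cube in $\ell_\infty$ [6] and in every $\ell_p$ [7]. Recently, Daskalakis, Farina, and Zhang [8] obtained polynomial time in $\ell_p$ for even $p$. On the cube this has been extended to every fixed $1\le p<\infty$ [9]; see also [10] for $p=1$.

For $\ell_\infty$, Soleymani and Farina [11] gave a quasipolynomial algorithm. A polynomial one would solve simple stochastic games in polynomial time, a problem that goes back to Condon [12]. For general metrics given by circuits, the contraction problem is CLS-complete [13], but those metrics need not come from norms.

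One might therefore expect a polynomial algorithm in all spaces whose moduli of convexity and smoothness are of power type. We show that such an algorithm would work in every finite-dimensional normed space. This cannot be proved by renorming alone, as the following example shows.

*Example 1.* The mapping $T(s,t)=(s,|s|)$ is nonexpansive on $[-1,1]^2$ for the maximum norm. Its fixed point set is the graph of $|s|$, which is not convex. Hence $T$ is not nonexpansive for any strictly convex norm on the plane.

In this paper, we keep $n$ copies of the unknown and update them by

$$u_j\longmapsto(1-\tau_j)u_j+\tau_j\,T\Big(\sum_{i=1}^n c_iu_i\Big),\qquad j=1,\dots,n.\tag{3}$$

The weights $c_j$ increase slowly and the step sizes $\tau_j$ increase very fast. After each copy is rescaled, (3) becomes nonexpansive for an explicit, almost Euclidean norm with moduli of any prescribed power types other than $(2,2)$ (Theorem 11). This gives the polynomial equivalence of the two problems (Corollary 12) and the application to games (Corollary 13). Finally, we show that $(2,2)$ is the exact threshold for linear schemes such as (3) (Theorem 15 and Corollary 16).

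Several ingredients are borrowed. The fixed points of (3) correspond to Browder's approximants [14]. Separated time scales with a composite Lyapunov function come from singular perturbation theory [15], and vector Lyapunov functions are due to Bellman [16]. Moreau envelopes of squared norms were used as Lyapunov functions for contractions in [17]. The proof of Lemma 14 uses the idea of Glaeser's inequality for nonnegative functions [18]. We know of no earlier reduction from general norms to uniformly convex and uniformly smooth ones.

## 2. Preliminaries

We write $|\cdot|$ for the standard Euclidean norm. The moduli of convexity and smoothness of a normed space $E$ are

$$\delta_E(\varepsilon)=\inf\Big\{1-\tfrac12\|x+y\|:\|x\|=\|y\|=1,\ \|x-y\|\ge\varepsilon\Big\},$$

$$\rho_E(t)=\sup\Big\{\tfrac12(\|x+ty\|+\|x-ty\|)-1:\|x\|=\|y\|=1\Big\}.$$

If $E$ is smooth, $Jx$ denotes the unique functional with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$.

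Throughout, $\omega$ is the reciprocal of an integer that is at least $100$. For $1<p\le2\le q<\infty$, let $\mathcal H(p,q,\omega)$ be the class of spaces $E=(\mathbb R^N,\|\cdot\|_E)$, with $N$ arbitrary, such that

$$\frac{|x|}{1+\omega}\le\|x\|_E\le(1+\omega)|x|,\qquad \rho_E(t)\le t^p,\qquad \delta_E(\varepsilon)\ge(\varepsilon/4)^q\tag{4}$$

for all $x$, all $t>0$, and all $0\le\varepsilon\le2$. The constants in (4) do not depend on $N$.

A norm on $\mathbb R^d$ is *$D$-rounded*, where $D$ is a positive integer, if

$$\|v\|\le|v|\le D\|v\|,\qquad v\in\mathbb R^d.\tag{5}$$

By John's theorem, every norm is $\lceil\sqrt d\,\rceil$-rounded in suitable coordinates.

We use the following known results.

**Lemma 2** (see [19]). *For every Banach space $E$ and $t>0$,*

$$\rho_{E^*}(t)=\sup_{0\le\varepsilon\le2}\{t\varepsilon/2-\delta_E(\varepsilon)\}.$$

**Lemma 3** (see [20, 21]). *If $\rho_E(t)\le Ct^2$ and $\delta_E(\varepsilon)\ge c\varepsilon^2$, then there are $L\ge1$ and $\mu>0$, depending only on $C$ and $c$, such that*

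$$\|Jx-Jy\|\le L\|x-y\|,\qquad\langle x-y,Jx-Jy\rangle\ge\mu\|x-y\|^2,\qquad x,y\in E.\tag{6}$$

**Lemma 4** (see [22, Chapter 4]). *Let a convex function on $\mathbb R^N$ be given by an oracle that evaluates it to any precision. Its minimum over a given ball can be approximated in time polynomial in the input length and the number of bits requested. The same holds for the values of the dual of a norm that is given by such an oracle and by upper and lower Euclidean bounds.*

**Lemma 5** (see [12] and [6, 7]). *Computing the value of a simple stochastic game reduces in polynomial time to finding a $2^{-\ell}$-fixed point of a polynomial-time computable $\ell_\infty$-contraction of $[0,1]^d$, with $d$ and $\ell$ polynomial in the size of the game.*

An instance of the problem $\mathrm{FIX}$ consists of integers $d,D,\ell$, written in unary, and the following objects:

- a $D$-rounded norm on $\mathbb R^d$, given by an evaluation oracle;
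- a closed convex subset $K$ of the Euclidean unit ball, containing $0$ and some ball of radius $2^{-\ell}$, given by a separation oracle;
- a nonexpansive mapping $T:K\to K$, given by an evaluation oracle.

Evaluation oracles accept rational points and answer to any requested precision. The task is to find $y\in K$ with $|y-Ty|\le2^{-\ell}$.

Writing $D$ in unary loses no generality. From exponentially loose Euclidean bounds on the norm, one can compute in polynomial time coordinates in which $D=O(d^{3/2})$ [22, Section 4.6].

We denote by $\mathrm{FIX}(p,q,\omega)$ the same problem for spaces in $\mathcal H(p,q,\omega)$. Multiplying a norm by a constant does not change its nonexpansive mappings, so this is a special case of $\mathrm{FIX}$ with $D=2$.

## 3. Main Results

We begin with the type of reduction that we use. Points of $(\mathbb R^d)^n$ are written $x=(x_1,\dots,x_n)$.

*Definition 6.* A *linear scheme* of order $n$ is a triple $(A,a,b)$, where $A$ is a real $n\times n$ matrix with $I-A$ invertible and $a,b\in\mathbb R^n$. To a mapping $T$ from a subset of $\mathbb R^d$ into $\mathbb R^d$ it assigns the mapping

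$$(S_Tx)_j=\sum_{i=1}^nA_{ji}x_i+b_jT(Bx),\qquad Bx=\sum_{i=1}^na_ix_i.\tag{7}$$

Its *defect* is $\gamma=1-a^{\top}(I-A)^{-1}b$.

Let $X=(\mathbb R^d,\|\cdot\|)$. A norm on $(\mathbb R^d)^n$ is *compatible* with the scheme and $X$ if $S_M$ has operator norm at most $1$ for every linear $M:X\to X$ with $\|M\|\le1$.

With $g^{\top}=a^{\top}(I-A)^{-1}$, formula (7) gives

$$Bx-(1-\gamma)T(Bx)=\sum_{j=1}^ng_j\,(x-S_Tx)_j.\tag{8}$$

Thus, if $\gamma$ is small and $T$ is bounded, then $B$ carries sufficiently accurate fixed points of $S_T$ to approximate fixed points of $T$.

**Lemma 7.** *If $T$ is nonexpansive in $X$, then $S_T$ is nonexpansive on its domain for every compatible norm.*

*Proof.* Let $x,x'$ be in the domain of $S_T$. By the Hahn–Banach theorem there is a linear mapping $M$ of rank at most one with $\|M\|\le1$ and $M(Bx-Bx')=T(Bx)-T(Bx')$. Then $S_Tx-S_Tx'=S_M(x-x')$. $\square$

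We now construct the scheme. Fix integers $D,\ell\ge1$ and $k\ge2$, and put

$$n=4D\ell,\qquad C_j=\Big(1-\frac1{4D}\Big)^{n-j},\qquad c_j=C_j-C_{j-1}=\frac{C_j}{4D},$$

$$W=\frac{D^2\,256^n}{\omega},\qquad\beta=\frac15\Big(\frac\omega W\Big)^k,\qquad\lambda=\frac\beta4,\tag{9}$$

$$\tau_j=\lambda^{2(n-j)},\qquad a_j=4^j\sqrt{\tau_j},\qquad b_j=4^{-j}c_j\sqrt{\tau_j},\qquad A=\operatorname{diag}(1-\tau_j).$$

These numbers are rational, of bit length $O(kn(n+\log(1/\omega)))$. Since $a_jb_j=\tau_jc_j$, the defect is $\gamma=1-\sum_jc_j=C_0$. We have

$$\lambda^2\le(3/4)^n\le\gamma\le2^{-\ell},\qquad\beta\le1/W\le\omega/256.\tag{10}$$

Let $X=(\mathbb R^d,\|\cdot\|)$ be $D$-rounded. On $(\mathbb R^d)^n$ define the seminorms

$$r_j(x)=\frac12\sum_{i>j}\beta^{\,i-j}\|x_i\|,\qquad f_j(x)=|x_j|+r_j(x),$$

and the functions

$$P(x)=\sum_{j=1}^nf_j(x)^2,\qquad\Phi(x)=\min_{y+z=x}\{P(y)+W|z|^2\}.\tag{11}$$

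The function $\Phi$ is convex, even, homogeneous of degree two, and positive away from $0$. Hence $\|x\|_E=\sqrt{\Phi(x)}$ is a norm.

We shall repeatedly use Young's inequality $\|u*v\|_2\le\|u\|_1\|v\|_2$ for sequences. The next lemma is the main estimate.

**Lemma 8.** *For every linear $M:X\to X$ with $\|M\|\le1$ and every $x$,*

$$P(S_Mx)\le P(x)-\frac49\sum_{j=1}^n\tau_jf_j(x)^2.\tag{12}$$

*Proof.* Put $h_j=a_jx_j$, $v_j=a_jf_j(x)$, and $\sigma=\sum_i\|h_i\|$. Primes denote the same quantities at $S_Mx$. Since $\beta^{i-j}a_j/a_i=\tau_j/\tau_i$, we have

$$v_j=|h_j|+\frac12\sum_{i>j}\frac{\tau_j}{\tau_i}\|h_i\|.\tag{13}$$

Moreover, $h_j'=(1-\tau_j)h_j+\tau_jc_jw$, where $w=M(\sum_ih_i)$ satisfies $\|w\|\le\sigma$ and $|w|\le D\sigma$. Using the triangle inequality in each term of (13), together with $Dc_j=C_j/4$, we obtain

$$v_j'\le v_j-\tau_j\Big\{|h_j|-\frac{C_j\sigma}4+\frac12\sum_{i>j}\big(\|h_i\|-c_i\sigma\big)\Big\}.\tag{14}$$

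Since $\sum_{i>j}c_i=1-C_j$ and $\|h_i\|\le|h_i|\le v_i$,

$$\sum_{i>j}\big(\|h_i\|-c_i\sigma\big)=C_j\sigma-\sum_{i\le j}\|h_i\|\ge C_j\sigma-|h_j|-\sum_{i<j}v_i.$$

So the expression in braces in (14) is at least

$$\frac12\Big(|h_j|+\frac{C_j\sigma}2-\sum_{i<j}v_i\Big).$$

By (13) and (10), $v_j\le|h_j|+\lambda^2\sigma/2\le|h_j|+C_j\sigma/2$. Therefore

$$v_j'\le\Big(1-\frac{\tau_j}2\Big)v_j+\frac{\tau_j}2\sum_{i<j}v_i.\tag{15}$$

Now put $e_j=4^{-j}v_j=\sqrt{\tau_j}\,f_j(x)$ and $s_j=\sum_{i<j}4^{i-j}e_i$. Young's inequality gives $\sum_js_j^2\le\frac19\sum_je_j^2$. By (15) and the convexity of the square,

$$(e_j')^2\le\Big(1-\frac{\tau_j}2\Big)e_j^2+\frac{\tau_j}2s_j^2.$$

Dividing by $\tau_j$ and summing over $j$ yields

$$P(S_Mx)\le P(x)-\frac12\sum_j(e_j^2-s_j^2)\le P(x)-\frac49\sum_je_j^2.\qquad\square$$

The norm $\sqrt P$ is not smooth. The gain in (12) is large enough to pay for smoothing it.

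**Lemma 9.** *The norm $\|\cdot\|_E$ is compatible with the scheme (9) and $X$.*

*Proof.* Let $\|M\|\le1$ and let $x=y+z$ attain the minimum in (11). Put $e_j=\sqrt{\tau_j}\,f_j(y)$ and $e=(e_1,\dots,e_n)$.

Let $u$ be a Euclidean unit vector supported in the $j$th block. Then $f_i(u)\le\beta^{j-i}$ for $i\le j$, and $f_i(u)=0$ for $i>j$. Compare $(y,z)$ with $(y+tu,z-tu)$, use $f_i(y+tu)\le f_i(y)+tf_i(u)$, and let $t\downarrow0$. Taking the supremum over $u$ gives

$$W|z_j|\le\sum_{i\le j}\beta^{j-i}f_i(y).$$

Since $\sqrt{\tau_j}\,\beta^{j-i}=4^{j-i}\sqrt{\tau_i}$, it follows that

$$\sum_ja_j|z_j|\le\frac1W\Big(\sum_{j=1}^n16^j\Big)\Big(\sum_{i=1}^n4^{-i}e_i\Big)\le\frac{16^n}{3W}|e|.$$

By (5), $w=M(Bz)$ satisfies $|w|\le D\,16^n|e|/(3W)$. We have $\sum_jb_j^2/\tau_j=\sum_j16^{-j}c_j^2\le1$, so convexity gives

$$|S_Mz|^2=\sum_j\Big|(1-\tau_j)z_j+\tau_j\frac{b_j}{\tau_j}w\Big|^2\le|z|^2+|w|^2.$$

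As $W\ge D^2\,256^n$, we get $W|S_Mz|^2\le W|z|^2+|e|^2/9$. Together with Lemma 8, applied to $y$, this yields

$$\Phi(S_Mx)\le P(S_My)+W|S_Mz|^2\le\Phi(x)-\tfrac13|e|^2\le\Phi(x).\qquad\square$$

For a function $f$, write $\Delta_uf(x)=\frac12(f(x+u)+f(x-u))-f(x)$.

**Lemma 10.** *Let $1<p\le2-1/k$. For all $x$ and $u$, the following hold:*

(i) $(1+\omega)^{-1}|x|\le\|x\|_E\le(1+\omega)|x|$;

(ii) $(1-\omega)|u|^2\le\Delta_u\Phi(x)\le W|u|^2$;

(iii) $\Delta_u\Phi(x)\le(1+\omega)|u|^2+\omega\|x\|_E^{2-p}|u|^p$.

*Consequently, $\delta_E(\varepsilon)\ge\varepsilon^2/10$ and $\rho_E(t)\le t^p$.*

*Proof.* By (5) and Young's inequality,

$$\sum_jr_j(x)^2\le\beta^2|x|^2.\tag{16}$$

Hence $|x|^2\le P(x)\le(1+\beta)^2|x|^2$. It follows that

$$\frac{|x|^2}{1+1/W}\le\Phi(x)\le(1+\beta)^2|x|^2,$$

which gives (i).

Next we estimate the second differences of

$$P(x)=|x|^2+2\sum_j|x_j|r_j(x)+\sum_jr_j(x)^2.$$

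For seminorms $f$ and $g$, with $f_\pm=f(x\pm u)$ and $g_\pm=g(x\pm u)$,

$$\frac{f_+g_++f_-g_-}2=\frac{f_++f_-}2\cdot\frac{g_++g_-}2+\frac{(f_+-f_-)(g_+-g_-)}4\ge f(x)g(x)-f(u)g(u).$$

Apply this to the products $|x_j|r_j(x)$. Since $r_j^2$ is convex, (16) gives

$$\Delta_uP(x)\ge(1-2\beta)|u|^2.\tag{17}$$

In the other direction, the triangle inequalities for $|x_j|$ and $r_j$, with (16), give

$$\Delta_uP(x)\le(1+2\beta+\beta^2)|u|^2+(4\beta+2\beta^2)|x||u|\le(1+3\beta)|u|^2+5\beta|x||u|.\tag{18}$$

To bound $\Delta_u\Phi(x)$ from below, take optimal decompositions $x\pm u=y_\pm+z_\pm$ and use their average as a decomposition of $x$. Put $u'=(y_+-y_-)/2$ and $u''=(z_+-z_-)/2$, so that $u=u'+u''$. By (17),

$$\Delta_u\Phi(x)\ge(1-2\beta)|u'|^2+W|u''|^2\ge\frac{|u|^2}{(1-2\beta)^{-1}+W^{-1}}\ge(1-\omega)|u|^2.$$

For the upper bounds, take an optimal decomposition $x=y+z$. Adding $\pm u$ to $z$ gives $\Delta_u\Phi(x)\le W|u|^2$, which completes (ii). Adding $\pm u$ to $y$ gives $\Delta_u\Phi(x)\le\Delta_uP(y)$, where $|y|\le\sqrt{P(y)}\le\|x\|_E$. Combining both bounds with (18), we get

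$$\Delta_u\Phi(x)\le(1+3\beta)|u|^2+\min\{W|u|^2,\ 5\beta\|x\|_E|u|\}.$$

The minimum is at most the weighted geometric mean $W^{p-1}(5\beta)^{2-p}\|x\|_E^{2-p}|u|^p$. By (9), $W^{p-1}(5\beta)^{2-p}\le W(5\beta)^{1/k}=\omega$. This proves (iii).

Finally, (i) and (ii) imply

$$\delta_E(\varepsilon)\ge\frac{(1-\omega)\varepsilon^2}{8(1+\omega)^2}\ge\frac{\varepsilon^2}{10}.$$

For $t\le1$, (i), (iii), and the concavity of the square root imply

$$\rho_E(t)\le\tfrac12(1+\omega)^2(1+2\omega)t^p\le t^p.$$

For $t\ge1$ we have $\rho_E(t)\le t\le t^p$. $\square$

We can now prove the main theorem.

**Theorem 11.** *Fix $\omega$ and $1<p\le2\le q<\infty$ with $(p,q)\ne(2,2)$. Let $D,\ell$ be positive integers and $n=4D\ell$. In time polynomial in $n$ one can compute positive rational numbers $\tau_j\le1$, $a_j$, $b_j$ $(1\le j\le n)$, of bit length $O(n^2)$, with*

$$0<\gamma:=1-\sum_{j=1}^n\frac{a_jb_j}{\tau_j}\le2^{-\ell}$$

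*and with the following property.*

*For every $D$-rounded space $X=(\mathbb R^d,\|\cdot\|)$ there is a space $E=((\mathbb R^d)^n,\|\cdot\|_E)$ in $\mathcal H(p,q,\omega)$ whose norm is compatible with the scheme $(\operatorname{diag}(1-\tau_j),a,b)$ and $X$. For every convex set $K\subset X$ containing $0$ and every nonexpansive $T:K\to K$, the mapping*

$$(S_Tx)_j=(1-\tau_j)x_j+b_jT(Bx)$$

*sends $\widehat K=\prod_j(b_j/\tau_j)K$ into itself and is nonexpansive in $E$. For $x\in\widehat K$, the point $y=Bx$ lies in $K$ and satisfies*

$$|y-Ty|\le\gamma|Ty|+\Big(\sum_{j=1}^n\frac{a_j}{\tau_j}\Big)|x-S_Tx|.\tag{19}$$

*Proof.* Suppose first that $p<2$. Choose $k\ge2$ with $p\le2-1/k$, and use the scheme (9). By Lemmas 9 and 10, the norm $\sqrt\Phi$ is compatible and satisfies (4), since $\varepsilon^2/10\ge(\varepsilon/4)^q$.

Suppose next that $p=2<q$. Put $q'=q/(q-1)<2$ and choose $k$ with $q'\le2-1/k$. The norm $D^{-1}\|\cdot\|_{X^*}$ is $D$-rounded. Apply the first case to it, with exponent $q'$. We obtain a scheme $(A,a,b)$ and a space $Y$ with

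$$\rho_Y(t)\le t^{q'},\qquad\delta_Y(\varepsilon)\ge\varepsilon^2/10.$$

Let $E=Y^*$ and use the scheme $(A,b,a)$, which has the same defect.

For a linear $M$ with $\|M\|\le1$ on $X$, the mapping $S_M$ of this new scheme is the adjoint of the mapping $S_{M^*}$ of the old one. Hence the norm of $E$ is compatible. The Euclidean bounds in (4) pass to the dual. By Lemma 2,

$$\rho_E(t)\le\sup_{\varepsilon\ge0}\Big(\frac{t\varepsilon}2-\frac{\varepsilon^2}{10}\Big)\le t^2.$$

Lemma 2, applied to $E^*=Y$, also gives $\delta_E(\varepsilon)\ge t\varepsilon/2-t^{q'}$ for every $t>0$. The choice $t=(\varepsilon/4)^{q-1}$ yields $\delta_E(\varepsilon)\ge(\varepsilon/4)^q$. Thus $E\in\mathcal H(p,q,\omega)$.

In both cases $a_jb_j=\tau_jc_j$. If $x_j=(b_j/\tau_j)u_j$ with $u_j\in K$, then

$$Bx=\sum_jc_ju_j\in(1-\gamma)K\subset K.$$

In the variables $u_j$, the mapping $S_T$ is (3), so it preserves $\widehat K$. It is nonexpansive by Lemma 7. Finally, (19) follows from (8), where $g_j=a_j/\tau_j$. $\square$

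**Corollary 12.** *Fix $\omega$ and $1<p\le2\le q<\infty$ with $(p,q)\neq(2,2)$. An instance of $\mathrm{FIX}$ with parameters $d,D,\ell$ reduces in polynomial time to one instance of $\mathrm{FIX}(p,q,\omega)$, of dimension $4D(\ell+1)d$ and accuracy $2^{-O(D^2\ell^2)}$. Each evaluation of the new mapping uses one evaluation of $T$.*

*Hence $\mathrm{FIX}(p,q,\omega)$ is solvable in polynomial time if and only if $\mathrm{FIX}$ is. The same holds for quasipolynomial time.*

*Proof.* Apply Theorem 11 with $\ell+1$ in place of $\ell$. Put

$$R=\sum_jb_j/\tau_j,\qquad K'=R^{-1}\widehat K,\qquad S'(x)=R^{-1}S_T(Rx).$$

The set $K'$ lies in the Euclidean unit ball, and it contains $0$ and a ball of radius $2^{-O(n^2)}$. The mapping $S'$ is a nonexpansive self-mapping of $K'$ in $E$. By (19), for a suitable $\ell'=O(n^2)$, the inequality $|x-S'x|\le2^{-\ell'}$ implies that $y=RBx$ solves the original instance.

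A separation query for $K'$ needs at most $n$ queries for $K$. An evaluation of $S'$ needs one evaluation of $T$, with $O(n^2)$ additional bits of precision.

It remains to evaluate the new norm. The value $\Phi(x)$ is the minimum of the convex function $y\mapsto P(y)+W|x-y|^2$ over $|y|\le2|x|$. By Lemma 4, it can be approximated in polynomial time from the oracle for $\|\cdot\|$. When $p=2$, we also pass to dual norms twice, again by Lemma 4.

The converse reduction is the inclusion noted in Section 2. $\square$

For the maximum norm, a single explicit space suffices, and the domain can remain the unit cube.

**Corollary 13.** *For every $\omega$ there is a space $E=(\ell_2,\|\cdot\|_E)$ with the following properties:*

(i) *$(1+\omega)^{-1}|x|\le\|x\|_E\le(1+\omega)|x|$ for all $x$;*

(ii) *$\delta_E(\varepsilon)\ge\varepsilon^2/10$, and for every $1<p<2$ there is a constant $C_p'$ with $\rho_E(t)\le C_p't^p$;*

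(iii) *the norm of a rational vector in $\mathbb R^N\subset\ell_2$ can be approximated in polynomial time;*

(iv) *finding a $2^{-\ell}$-fixed point of an $\ell_\infty$-nonexpansive self-mapping of $[0,1]^d$ reduces, in time polynomial in $d$ and $\ell$, to the same problem for self-mappings of cubes $[0,1]^N$ that are nonexpansive in $E$.*

*In particular, a polynomial-time algorithm for the latter problem would solve simple stochastic games in polynomial time.*

*Proof.* For $m\ge2$, let $E_m$ be the space defined by (11) with $X=\ell_\infty^m$ and $D=\ell=k=m$. Its dimension is $4m^3$. Let $E$ be the $\ell_2$-sum of the spaces $E_m$, with the coordinates listed in order.

Part (i) of Lemma 10 and the lower bound in its part (ii) pass to $\ell_2$-sums. This gives (i) and the bound on $\delta_E$.

Fix $p<2$. Lemma 10(iii) holds for all $m\ge1/(2-p)$, and the upper bound in Lemma 10(ii) holds for the finitely many remaining $m$. Summing and using Hölder's inequality, we obtain

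$$\Delta_u(\|\cdot\|_E^2)(x)\le C|u|^2+\omega\|x\|_E^{2-p}|u|^p,$$

with $C$ depending only on $p$ and $\omega$. This proves (ii). Assertion (iii) follows from Lemma 4, because the parameters of $E_m$ have bit length polynomial in $m$.

For (iv), let $T:[0,1]^d\to[0,1]^d$ be given and put $m=\max\{d,\ell+1,2\}$. Let $\pi:\mathbb R^m\to[0,1]^d$ keep the first $d$ coordinates and truncate them to $[0,1]$. The mapping

$$\overline T(v)=(T(\pi v),0,\dots,0)$$

is nonexpansive on $\ell_\infty^m$ and takes values in $[0,1]^m$.

With $R=\max_jb_j/\tau_j$, the mapping $x\mapsto R^{-1}S_{\overline T}(Rx)$ preserves the unit cube of $E_m$. It is nonexpansive by Lemmas 7 and 9. Extend it to $E_2\oplus\dots\oplus E_m$ by sending the other summands to zero. This sum has dimension $O(m^4)$.

By (8), an approximate fixed point of accuracy $2^{-\operatorname{poly}(m)}$ gives a point $y$ with $\|y-\overline Ty\|_\infty\le2^{-\ell}$. Then $\|\pi y-T(\pi y)\|_\infty\le2^{-\ell}$. The last assertion follows from Lemma 5. $\square$

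We next show that the case $p=q=2$ is different. The following lemma compares the rate of decrease of the norm with the size of the resolvents.

**Lemma 14.** *Let $E$ be a finite-dimensional smooth normed space whose duality mapping is $L$-Lipschitz. Let $G:E\to E$ be linear and invertible, with $\|I-G\|\le1$ and $\|G^{-1}\|\le2^m$ for an integer $m\ge0$. Put*

$$\mathcal E(x)=\langle Gx,Jx\rangle,\qquad R_t=(tI+G)^{-1},\qquad[y]=\sup_{t>0}\sqrt t\,\|R_ty\|.$$

*Then*

$$0\le\mathcal E(x)\le3L(m+2)^2\,[Gx]^2,\qquad x\in E.\tag{20}$$

*Proof.* Since $\|I-G\|\le1$, we have $\mathcal E\ge0$. It follows that $R_t$ exists and

$$\|tR_t\|\le1,\qquad\|GR_t\|=\|I-tR_t\|\le2.\tag{21}$$

The supremum defining $[y]$ is attained, because $\sqrt t\,\|R_ty\|$ tends to zero as $t\to0$ and as $t\to\infty$. Also $L\ge1$, since $\|Jx\|=\|x\|$.

We first prove a one-step estimate. Suppose that $t>0$, $\sigma\ge1$, and

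$$\|Gu\|\le\sqrt t,\qquad\|z\|\le1/\sqrt t,\qquad\|Gz\|\le2\sqrt t,\qquad\mathcal E(u)\le3L\sigma^2.\tag{22}$$

For $|s|\ge1$,

$$\begin{aligned}0\le\mathcal E(u+sz)&=\mathcal E(u)+s\langle Gz,Ju\rangle+\langle Gu+sGz,\,J(u+sz)-Ju\rangle\\&\le3L\sigma^2+s\langle Gz,Ju\rangle+3Ls^2.\end{aligned}$$

Taking $s=-\sigma$ gives $\langle Gz,Ju\rangle\le6L\sigma$. Taking $s=1$ then gives

$$\mathcal E(u+z)\le3L(\sigma+1)^2.\tag{23}$$

Now put $y=Gx$. By homogeneity we may assume that $[y]=1$. Let $x^t=x-R_ty$. Then $Gx^t=tR_ty$, so $\|Gx^t\|\le\sqrt t$. For $t=2^{-m}$,

$$\mathcal E(x^t)\le\|G^{-1}\|\,\|Gx^t\|^2\le1\le3L.$$

The increment $z=x^{2t}-x^t=tR_tR_{2t}y$ satisfies the two bounds on $z$ in (22), by (21). Applying (23) $m$ times gives $\mathcal E(x^1)\le3L(m+1)^2$.

The last increment $z=x-x^1=R_1y$ satisfies those two bounds with $t=1$. One more application of (23) proves (20). $\square$

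**Theorem 15.** *Let $(A,a,b)$ be any linear scheme of order $n$ with defect $0<\gamma\le1/2$. Let $E=((\mathbb R^2)^n,\|\cdot\|_E)$ be a smooth space that satisfies (6) and whose norm is compatible with the scheme and $\ell_\infty^2$. Let $G$ be the operator $I-A$ acting on the blocks of $E$. If $\|G^{-1}\|\le2^m$ for an integer $m\ge0$, then*

$$\gamma\ge\frac{\mu}{96L(m+2)^2}.\tag{24}$$

*Proof.* Compatibility for $M=0$ gives $\|I-G\|\le1$, so Lemma 14 applies. We use its notation.

Let $u_1,u_2$ be the standard basis of $\mathbb R^2$. For $i=1,2$, put

$$y_i=(b_1u_i,\dots,b_nu_i)\in E,\qquad\xi_i(x)=\langle y_i,Jx\rangle.$$

By the definition of the defect, $BG^{-1}y_i=(1-\gamma)u_i$. In particular, $y_i\neq0$.

If $w\in\mathbb R^2$ and $\|w\|_\infty\le\|Bx\|_\infty$, there is a linear $M$ with $\|M\|\le1$ and $MBx=w$. Then

$$S_Mx=x-Gx+w_1y_1+w_2y_2,\qquad\langle S_Mx,Jx\rangle\le\|x\|_E^2.$$

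Maximizing over $w$, we obtain

$$\|Bx\|_\infty\big(|\xi_1(x)|+|\xi_2(x)|\big)\le\mathcal E(x),\qquad x\in E.\tag{25}$$

After interchanging the indices if necessary, assume that $[y_1]\le[y_2]=:Q$. Choose $t>0$ such that $h=R_ty_2$ satisfies $t\|h\|_E^2=Q^2$, and put

$$x_\pm=G^{-1}y_1\pm h/2.$$

Every block of $h$ is a multiple of $u_2$. Hence the first coordinate of $Bx_\pm$ equals $1-\gamma$, and (25) gives

$$(1-\gamma)\big(|\xi_1(x_\pm)|+|\xi_2(x_\pm)|\big)\le\mathcal E(x_\pm).\tag{26}$$

On the other hand, $Gx_\pm=y_1\pm(y_2-th)/2$, so

$$\mathcal E(x_\pm)=\xi_1(x_\pm)\pm\tfrac12\xi_2(x_\pm)\mp\tfrac t2\langle h,Jx_\pm\rangle.$$

Using (26) and $\gamma\le1/2$, we get

$$\pm\tfrac t2\langle h,Jx_\pm\rangle\le\gamma|\xi_1(x_\pm)|\le2\gamma\,\mathcal E(x_\pm).$$

Add these two inequalities. Since $x_+-x_-=h$, (6) yields

$$\tfrac12\mu Q^2\le2\gamma\big(\mathcal E(x_+)+\mathcal E(x_-)\big).\tag{27}$$

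The operator $GR_t$ commutes with all the resolvents and has norm at most $2$. Therefore

$$[Gx_\pm]\le[y_1]+\tfrac12[GR_ty_2]\le2Q.$$

By Lemma 14, $\mathcal E(x_\pm)\le12L(m+2)^2Q^2$. Substituting this in (27) and dividing by $Q^2>0$ gives (24). $\square$

**Corollary 16.** *Fix $\omega$ and $1<p\le2\le q<\infty$. The following are equivalent:*

(I) *$(p,q)\ne(2,2)$;*

(II) *for all $D$ and $\ell$ there is a rational linear scheme, of total bit length polynomial in $D$ and $\ell$ and with defect in $(0,2^{-\ell}]$, such that every $D$-rounded space has a compatible norm in $\mathcal H(p,q,\omega)$.*

*Proof.* Theorem 11 shows that (I) implies (II).

Suppose that (II) holds with $p=q=2$, and apply it to the $2$-rounded space $\ell_\infty^2$. By Lemma 3, the constants $L$ and $\mu$ are independent of $\ell$. By Cramer's rule and the Euclidean bounds in (4), $\|G^{-1}\|\le2^m$ with $m$ polynomial in $\ell$. Then (24) bounds $2^\ell$ by a polynomial in $\ell$, which is impossible. $\square$

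*Remark 17.* The results also apply to the variational-like inequalities of Fang and Huang [23] studied in [1]. Let $S$ be a nonexpansive self-mapping of $K$ in a space of $\mathcal H(p,q,\omega)$, and put $V=I-S$ and $\eta(x,y)=J(x-y)$. Then

$$\eta(x,y)=-\eta(y,x),\qquad\langle Vx-Vy,\eta(x,y)\rangle\ge0,$$

so $V$ is relaxed $\eta$-$\alpha$-monotone with $\alpha=0$. Fixed points of $S$ solve the inequality $\langle Vx,\eta(y,x)\rangle\ge0$ for all $y\in K$. Conversely, if $x$ solves it up to an error $\varepsilon^2$, the choice $y=Sx$ shows that $\|x-Sx\|\le\varepsilon$.

For $(p,q)\ne(2,2)$, these inequalities are therefore at least as hard as $\mathrm{FIX}$. They need not satisfy the hypothesis in [1] that $x\mapsto\langle Vv,\eta(x,u)\rangle$ is convex.

*Remark 18.* The mapping $S_T$ depends on the norm of $X$ only through $D$. Hence the reduction also applies to algorithms that have no access to the norm.

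*Remark 19.* Corollaries 12 and 13 show that extending the algorithms of [5, 8, 9] from their particular norms to all of $\mathcal H(p,q,\omega)$, with $(p,q)\ne(2,2)$, would require solving the problem for all norms. They do not prove that this is impossible, and they assert no hardness for classical spaces such as $\ell_p$ or the Schatten classes. Theorem 15 excludes linear schemes of polynomial size when $p=q=2$. We do not decide whether $\mathrm{FIX}(2,2,\omega)$ is solvable in polynomial time.
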